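# Paying Only for the Comparator: Variance-Adaptive Regret for Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit convex optimization, a learner chooses points of a convex body and observes only the loss of each chosen point. The best known regret bound against an adversary, $\widetilde O(d^{3/2}\sqrt T)$, is the same for every comparator. With full information, the regret against each comparator can instead be bounded through the variance of that comparator's own losses. For bandits with finitely many arms, such a guarantee cannot hold for all comparators at once. We show that it does hold for convex bandits. We give a polynomial-time algorithm whose regret against every point $u$ is, with high probability,
$$\widetilde O\big(d^{3/2}\sqrt{\mathrm{Var}_T(u)}+d^3\big),$$
where $\mathrm{Var}_T(u)$ is the cumulative variance of the losses at $u$ alone. The adversary may be adaptive, no smoothness or curvature is assumed, and the algorithm is given no information about variances. The result also covers observation noise whose standard deviation is an unknown convex function of the action. In that case, only the noise level at the comparator enters the bound.

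## 1 Introduction

Bandit convex optimization [13, 7] models repeated decisions with a continuous action and minimal feedback. In each of $T$ rounds, the learner picks a point of a convex body in $\mathbb R^d$ and sees one value of a convex loss chosen by an adversary. After a long line of work [11, 2, 15, 8], the best regret bound is $\widetilde O(d^{3/2}\sqrt T)$, due to Bakhtiari, Jamieson, Lattimore and Ratliff [1]. The best lower bound is of order $d^{4/3}\sqrt T$ [17].

Worst-case bounds ignore the fact that a good action often has far steadier losses than other actions. With full information, this can be exploited. Second-order corrections [5, 9] give bounds in terms of the variance of the best expert alone [19]. Chen, Luo and Wei [6] obtain such bounds for all comparators at once, without tuning.

Much less is known under bandit feedback. For linear losses, the available second-order bounds involve the variation of the whole loss vector, or its variation along the actions that the learner plays [10, 18, 12]. For Lipschitz convex losses with a known value at the origin, van der Hoeven, Cutkosky and Luo [20] obtain regret of order $\|u\|T^{3/4}$ against each $u$, and ask whether $\|u\|\sqrt T$ is possible. In stochastic problems whose noise vanishes at the optimum, polylogarithmic regret is known when the action set or the loss is curved [16, 22].

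For finitely many arms, Wei and Luo [21] bound the regret by the variance of the best arm, using a learning rate tuned with that variance. The tuning cannot be removed. By an argument of Lattimore [14], regret $B$ against an arm with constant loss forces regret $\Omega(T/B)$ against another arm. This leads to the following question.

> *With one function value per round, can the regret against every comparator be bounded by the variance of that comparator's own losses?*

We answer it affirmatively for convex losses. To our knowledge, the answer was not known even for linear losses.

Our algorithm, *Penalized Newton*, adds a small multiple of the squared prediction error to each observed loss. This preserves convexity and moves the learner away from volatile actions. An ordinary regret bound for the penalized losses would still require tuning the penalty to the comparator. We instead prove a bound against their *tangent planes*, which lets a single doubling schedule serve all comparators.

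The underlying update is the Gaussian-smoothing Newton step of [1]. From that paper we also take the idea of their regret switching lemma, and of restarting once the regret is negative; such restarts go back to [11, 2]. We need a stronger guarantee than the one stated there, so we give a complete analysis of a variant without projections. Predictions enter through an optimistic step [18]. Penalties that cancel learner-dependent terms also appear in [23].

Our contributions are the following.

- We prove a high-probability regret bound of $\widetilde O(d^{3/2}\sqrt{V_T(u)}+d^3)$ for all $u$ simultaneously, where $V_T(u)$ is the squared error of given predictions at $u$ (Theorem 1).
- We remove the need for predictions, and obtain the same bound with the variance of the losses at $u$ (Theorem 2). In the worst case this recovers the rate of [1].
- We deduce polylogarithmic regret whenever an optimal action has constant, noise-free loss, with no curvature assumption. On bounded action sets, the $\|u\|\sqrt T$ rate asked for in [20] is another special case.

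## 2 Model and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $a_+=\max\{a,0\}$. The centered Euclidean ball of radius $r$ is $\mathbb B_r$. The symbol $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\log(2dT/\delta)$. Throughout, $T\ge2$ and $\delta\in(0,1)$.

The learner knows a convex body $\mathcal K\subset\mathbb R^d$ and interacts with the environment as follows.

> **Protocol.** For $t=1,\dots,T$:
> 1. Knowing the past, the environment chooses a loss $\ell_t$, a noise level $\sigma_t$ and a prediction $m_t$, all functions on $\mathcal K$. It reveals only $m_t$.
> 2. The learner selects $x_t\in\mathcal K$.
> 3. The learner observes $y_t=\ell_t(x_t)+\xi_t$.

A constant $m_t$ is a valid prediction. Section 6 shows how the learner can do without predictions.

As an example, let $x$ be an allocation among risky activities, with $\ell_t(x)=\frac12+\langle\theta_t,x\rangle$. Every coordinate of $\theta_t$ may fluctuate strongly, while a well-hedged allocation $u$ has almost constant loss. The learner does not know where such an allocation lies. We want almost no regret against it, without giving up $\sqrt T$ regret against the other allocations.

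### 2.1 Assumptions

**Assumption 2.1 (Convex losses).** Each $\ell_t:\mathcal K\to[0,1]$ is convex, and each $m_t:\mathcal K\to[0,1]$ is affine.

**Assumption 2.2 (Convex noise level).** Each $\sigma_t:\mathcal K\to[0,1]$ is convex. We have $|\xi_t|\le1$. Given everything that precedes the observation, $\xi_t$ has mean zero and variance $\sigma_t(x_t)^2$.

**Assumption 2.3 (Position).** $\mathbb B_1\subseteq\mathcal K\subseteq\mathbb B_{2d}$.

Assumption 2.2 includes the classical noise-free game $\sigma_t=0$, noise of constant variance, and variances of the form $x^\top\Sigma x$. Assumption 2.3 holds after an affine change of coordinates, by John's theorem.

### 2.2 Regret Formulation

Let $r_t=\ell_t-m_t$, a convex function with values in $[-1,1]$. For $u\in\mathcal K$ and $n\le T$, define
$$\mathcal R_n(u)=\sum_{t=1}^n\big(\ell_t(x_t)-\ell_t(u)\big),\qquad v_t(u)=r_t(u)^2+\sigma_t(u)^2,\qquad V_n(u)=\sum_{t=1}^nv_t(u).$$
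The goal is to bound $\mathcal R_n(u)$ in terms of $V_n(u)$ for all $u$ at once.

Some condition on the noise is necessary. The next statement adapts the lower bound of [14].

**Proposition 1.** *Let the action set be $[0,1]$, let $1\le B\le\sqrt T/27$, and put $\Delta=1/(176B)$. In environment $\pm$, let $\ell_t(x)=\frac12\pm\Delta x$. The observation is $\frac12$ if $x_t=0$, and is Bernoulli with mean $\ell_t(x_t)$ otherwise. Every algorithm with $\mathbb E_+\mathcal R_T(0)\le B$ has $\mathbb E_-\mathcal R_T(1)\ge T/(352B)$.*

Here $V_T(0)=0$ for $m_t=\frac12$, and the noise level is not convex. Algorithms that play only $0$ and $1$ are included, so this also gives the impossibility for two arms. All proofs are in the appendix.

## 3 Proposed Algorithm

Let $C_0$ be a sufficiently large absolute constant. The constants hidden by $O(\cdot)$ in the proofs never depend on $C_0$. Set
$$L=C_0\log\frac{2dT}\delta,\qquad \rho=dL^3,\qquad \lambda=\frac1{\rho L},\qquad \varepsilon=\frac1{4T},$$
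$$q=\Big(\frac{\delta}{T\rho}\Big)^{20},\qquad N=\lfloor e^{L/20}\rfloor,\qquad k_{\max}=\lceil\log_2T\rceil .$$
The algorithm runs in epochs. Epoch $k$ uses the penalty weight and learning rate
$$\kappa=\kappa_k=2^{-k-1},\qquad \eta=\eta_k=\frac{\kappa_k}{dL^4}.\tag{1}$$

An epoch consists of steps $j=1,2,\dots$. Its state is a vector $\nu_j$ and a precision matrix $A_j$, starting from $\nu_1=0$ and $A_1=I$. Given a vector $c_j$, step $j$ draws
$$Z_j\sim\mathcal N(0,I),\qquad \mu_j=\nu_j-\eta A_j^{-1}c_j,\qquad X_j=\mu_j+A_j^{-1/2}Z_j.\tag{2}$$
It then obtains a number $Y_j$ and computes
$$\begin{aligned}g_j&=Y_jA_j^{1/2}Z_j,& H_j&=Y_jA_j^{1/2}(Z_jZ_j^\top-I)A_j^{1/2},\\ A_{j+1}&=A_j+\eta\lambda H_j,& \nu_{j+1}&=\mu_j-\eta A_{j+1}^{-1}g_j.\end{aligned}\tag{3}$$
The algorithm also maintains the quadratic
$$S_s(x)=\|x\|^2+\eta\lambda\sum_{j\le s}(x-\mu_j)^\top H_j(x-\mu_j).$$
The epoch ends after step $s$ if one of two tests fires:
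$$\text{(T1)}\quad S_s(\nu_{s+1})\ge\rho^2,\qquad\qquad\text{(T2)}\quad \eta^2\sum_{j\le s}Y_j^2\ge dL^2 .$$
A state $(\nu,A)$ is *regular* if $\|\nu\|\le2\rho$ and $\frac12I\preceq A\preceq e^LI$.

Gaussian samples may fall outside $\mathcal K$. We handle this with *virtual steps*, which use a known loss and consume no round. Let $\mathcal K_1=(1-\varepsilon)\mathcal K$ and $\mathcal K_2=(1-2\varepsilon)\mathcal K$. With $\pi(x)=\inf\{a>0:x\in a\mathcal K\}$, the known loss is
$$b(x)=\frac{(\pi(x)-1+2\varepsilon)_+}{4\rho}.$$
It vanishes on $\mathcal K_2$ and is at least $\varepsilon/(4\rho)$ outside $\mathcal K_1$.

> **Algorithm 1: Penalized Newton**
>
> For $k=1,\dots,k_{\max}$, set $\kappa,\eta$ by (1), reset the state, and repeat the following for $j=1,2,\dots$
>
> 1. Let $t$ be the next unplayed round. Stop if there is none.
> 2. Let $p_j$ be the mass of $\mathcal N(\nu_j,A_j^{-1})$ outside $\mathcal K_1$.
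> 3. If $p_j>q$, take a **virtual step**. Set $c_j=0$, draw $X_j$ by (2), and set $Y_j=b(X_j)\mathbf 1\{\|Z_j\|^2\le dL\}$.
> 4. Otherwise, take a **real step**. Set $c_j=\nabla m_t$ and draw $X_j$ by (2).
>    - If $X_j\in\mathcal K_1$ and $\|Z_j\|^2\le dL$, the step is *accepted*. Play $x_t=X_j$, let $\hat r_t=y_t-m_t(x_t)$, and set $Y_j=\hat r_t+\kappa\hat r_t^2$.
>    - If not, play $x_t=0$ and set $Y_j=0$.
> 5. Update by (3). Abort if the new state is not regular or if $j=N$.
> 6. End the epoch if (T1) or (T2) fires.
>
> After an abort, or if epoch $k_{\max}$ ends, play $0$ in all remaining rounds.

Every step that is performed starts from a regular state. There are at most $k_{\max}N$ steps. Apart from line 2, each uses a constant number of matrix operations and evaluations of $\pi$.

The analysis needs only that $p_j\ge q/2$ in virtual steps and $p_j\le q$ in real steps. Line 2 can therefore use $O(L/q)$ fresh samples, with total error probability at most $k_{\max}Ne^{-L}\le\delta/2$. The running time is then polynomial in $d$, $T$ and $1/\delta$. We have not optimized the exponent, which is large.

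### 3.1 Construction of the Step Losses

For the analysis, we attach to each step a convex function $f_j:\mathbb R^d\to\mathbb R$ whose value $Y_j$ estimates. In a virtual step, $f_j=b$.

For a real step in round $t$, extend $r_t$ from $\mathcal K_1$ to $\mathbb R^d$ by
$$\tilde r_t(x)=\min_{z\in\mathcal K_1}\{r_t(z)+8T\|x-z\|\},$$
and define $\tilde\sigma_t$ from $\sigma_t$ in the same way. Let $\psi(a)=a^2$ for $|a|\le1$, and $\psi(a)=2|a|-1$ otherwise. Put
$$f_j=\tilde r_t+\kappa\,\psi(\tilde r_t)+\kappa\,\psi(\tilde\sigma_t).$$

Let $\mathbb E_j$ denote expectation given everything that precedes the draw of $Z_j$, including $f_j$ and $c_j$. Define
$$\beta_j^2=\mathbb E_jY_j^2,\qquad \zeta_j^2=\mathbb E_j\Big[\big(f_j(X_j)-\mathbb E_j[Y_j\mid Z_j]\big)^2\Big].$$

**Lemma 1.** *Each $f_j$ is convex and $16T$-Lipschitz. We have $|Y_j|\le3$ in every step and $0\le Y_j\le1$ in virtual steps. A real step fails to be accepted with conditional probability at most $2\sqrt q$. In every epoch, $\sum_j\zeta_j\le1$.*

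## 4 The Good Event

Fix an epoch. Let $\bar f_j=\mathbb E_jf_j(X_j)$, and define the population versions of $g_j$ and $H_j$:
$$\bar g_j=\mathbb E_j\big[f_j(X_j)A_j^{1/2}Z_j\big],\qquad \bar H_j=\mathbb E_j\big[f_j(X_j)A_j^{1/2}(Z_jZ_j^\top-I)A_j^{1/2}\big].$$
We also use
$$P_s(x)=\eta\sum_{j\le s}\langle c_j+g_j,x-\mu_j\rangle,\qquad Q_s=\eta^2\sum_{j\le s}\|c_j\|_{A_j^{-1}}^2,$$
$$\mathcal C_s=\{x:\|x-\mu_j\|_{A_j}\le10\rho\ \text{ for all }j\le s\}.$$
Replacing $g_j,H_j$ by $\bar g_j,\bar H_j$ in the formulas for $S_s$ and $P_s$ defines $\bar S_s$ and $\bar P_s$. Similarly, let $\bar A_{s+1}=I+\eta\lambda\sum_{j\le s}\bar H_j$.

Let $\omega=C_1\rho^2/L$, where $C_1$ is an absolute constant fixed in the proof of Lemma 2. For large $C_0$ we have $\omega\le\rho^2/100$. The good event $\mathcal E$ is the intersection of the following events, each required in every epoch and at every step $s$ that is performed.

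- $\mathcal E_0$: every real step is accepted.
- $\mathcal E_1$: $\eta^2\sum_{j\le s}\beta_j^2\le3dL^2$.
- $\mathcal E_2$: $|S_s(x)-\bar S_s(x)|+|P_s(x)-\bar P_s(x)|\le\omega$ for all $x\in\mathcal C_s$.
- $\mathcal E_3$: $\eta\,|\sum_{j\le s}(Y_j-\bar f_j)|\le\omega$ and $\eta\,|\sum\xi_t|\le\omega$, where the last sum is over the accepted real steps up to $s$.
- $\mathcal E_4$: $\eta\sum_{j\le s}\langle c_j,X_j-\mu_j\rangle\le\frac12Q_s+2L$.

**Lemma 2.** $\mathbb P(\mathcal E)\ge1-\delta/2$.

On this event, test (T1) is enough to control the state.

**Lemma 3.** *Let $\mathcal B_s=\{x:\bar S_s(x)\le25\rho^2\}$. On $\mathcal E$, after every step $s$,*

1. $\mathcal B_s\subseteq\mathcal C_s$;
2. $\frac12\bar A_{s+1}\preceq A_{s+1}\preceq2\bar A_{s+1}$;
3. $\bar S_s(\nu_{s+1})\le4\rho^2$.

*Moreover, $\|\bar A_{s+1}\|\le e^L/2$, and the state $(\nu_{s+1},A_{s+1})$ is regular.*

## 5 Regret Analysis – Given Predictions

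We compare the learner with the tangent plane of $f_j$ at the sampled point,
$$\mathsf T_j(u)=f_j(X_j)+\langle\nabla f_j(X_j),u-X_j\rangle .$$
The gradient exists almost surely. Define the *upper tangent value*
$$U_j(u)=\sup\Big\{\mathbb E_j\big[w(Z_j)\,\mathsf T_j(u)\big]\ :\ 0\le w\le2,\ \ \mathbb E\,w(Z_j)=1\Big\}.$$
Convexity gives $U_j(u)\le f_j(u)$, so competing with $U_j(u)$ is harder than competing with $f_j(u)$.

The difference matters because $f_j(u)$ contains the penalty $\kappa v_t(u)$. This is too large for a volatile comparator unless $\kappa$ is tuned to it. The tangent value contains only a term of order $\kappa\beta_j\sqrt{v_t(u)}$. Test (T2) keeps $\kappa^2\sum_j\beta_j^2$ below a level that does not depend on the epoch.

### 5.1 Analysis of the Regret

The first lemma is a version of the regret switching lemma of [1], with the upper tangent value in place of the function value.

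**Lemma 4.** *In every step $j$, for all $u\in\mathcal K$ and all $x$ with $\|x-\mu_j\|_{A_j}\le10\rho$,*
$$U_j(u)\ge\bar f_j+\big\langle\bar g_j+2\lambda\bar H_j(x-\mu_j),\,u-\mu_j\big\rangle-2\operatorname{tr}(A_j^{-1}\bar H_j)-e^{-L}.$$

Summing it at a suitable point $x$ bounds the regret against the tangent values.

**Lemma 5.** *On $\mathcal E$, after every step $s$ and for all $u\in\mathcal K$,*
$$\eta\sum_{j\le s}\big(Y_j+\langle c_j,X_j-u\rangle-U_j(u)\big)\le O\Big(\frac{\rho^2}L\Big)-\frac{\rho^2}6\,\mathbf 1\{\text{(T1) fires at }s\}.$$

Next we evaluate the tangent values of the step losses.

**Lemma 6.** *Let $u\in\mathcal K_2$. In a virtual step, $U_j(u)\le0$. In a real step for round $t$,*
$$U_j(u)\le r_t(u)+8\kappa\beta_j\sqrt{v_t(u)}+1/T .$$

Together, these show that an epoch can end only after it has earned a negative term large enough to pay for the next epoch.

**Lemma 7.** *Let $I_s$ be the set of rounds played in the first $s$ steps of an epoch, and let $D_s$ be the sum of $Y_j$ over its virtual steps $j\le s$. On $\mathcal E$, for all $u\in\mathcal K_2$,*
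$$\sum_{t\in I_s}\big(\ell_t(x_t)-\ell_t(u)\big)+\frac{D_s}2\le14d^{3/2}L^5\sqrt{\sum_{t\in I_s}v_t(u)}+\frac{\rho^2}{\eta}\Big(\frac1{18}-\frac16\mathbf 1\{\text{a test fires at }s\}\Big).$$

Adding over epochs gives the regret bound.

**Theorem 1.** *Let Assumptions 2.1–2.3 hold, and put $\alpha_d=14d^{3/2}\big(C_0\log(2dT/\delta)\big)^{11/2}$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal R_n(u)\le\alpha_d\sqrt{V_n(u)}+\alpha_d^2\qquad\text{for all }u\in\mathcal K\text{ and all }n\le T .$$

## 6 Learning the Comparator's Mean

Suppose now that no predictions are supplied. Define
$$\mathrm{Var}_T(u)=\sum_{t=1}^T\big(\ell_t(u)-\bar\ell(u)\big)^2+\sum_{t=1}^T\sigma_t(u)^2,\qquad \bar\ell(u)=\frac1T\sum_{t=1}^T\ell_t(u).$$
The mean $\bar\ell(u)$ is unknown and differs between comparators. We make it an extra coordinate of the action, as is done for the quantile in risk-averse convex bandits [4].

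Run Algorithm 1 on $\mathcal K\times[-1,1]$, with
$$\ell_t(x,z)=\ell_t(x),\qquad \sigma_t(x,z)=\sigma_t(x),\qquad m_t(x,z)=\frac{1+z}2 .$$
Only the coordinate $x$ is sent to the environment. Assumptions 2.1–2.3 hold in dimension $d+1$. Applying Theorem 1 to the comparator $(u,\,2\bar\ell(u)-1)$ proves our main result.

**Theorem 2.** *With probability at least $1-\delta$, this algorithm satisfies*
$$\mathcal R_T(u)\le\alpha_{d+1}\sqrt{\mathrm{Var}_T(u)}+\alpha_{d+1}^2=\widetilde O\big(d^{3/2}\sqrt{\mathrm{Var}_T(u)}+d^3\big)\qquad\text{for all }u\in\mathcal K .$$

The following consequences come from evaluating the variance.

**Worst case.** Since $\mathrm{Var}_T(u)\le2T$ and $\mathcal R_T(u)\le T$, the regret is always $\widetilde O(d^{3/2}\sqrt T)$. A smaller power of $d$ in the leading term would therefore improve on [1] for long horizons.

**Linear losses.** For noise-free losses $\frac12+\langle\theta_t,x\rangle$, the variance is $\sum_t\langle\theta_t-\bar\theta,u\rangle^2$, where $\bar\theta$ is the average of the $\theta_t$. This can be zero while the total variation $\sum_t\|\theta_t-\bar\theta\|^2$ used in [10] grows linearly in $T$.

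**Action-dependent noise.** If $\ell_t=\ell$ and $\sigma_t=\sigma$ are fixed and $x^\star$ minimizes $\ell$, the regret is $\widetilde O(d^{3/2}\sigma(x^\star)\sqrt T+d^3)$. It is polylogarithmic when $\sigma(x^\star)=0$. Unlike [16, 22], this needs no curvature. Those papers, in turn, need only an upper bound on the noise level and not its convexity.

**Distance to a steady action.** Suppose there is no noise, the losses are $G$-Lipschitz in some norm, and some point $x^\circ$ has constant loss. Then, in that norm,
$$\mathcal R_T(u)=\widetilde O\big(d^{3/2}G\|u-x^\circ\|\sqrt T+d^3\big).$$
The learner need not know $x^\circ$, its loss, $G$ or the norm. If $\ell_t(x^\circ)$ varies but is announced, as in [20], Theorem 1 with $m_t=\ell_t(x^\circ)$ gives the same bound.

## 7 Conclusions

For convex losses, one function value per round suffices to bound the regret against every comparator by the variance of that comparator's losses. The proof combines a penalty that preserves convexity with a regret bound against tangent planes. The leading term has the same power of the dimension as the best known worst-case bound.

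We do not know whether the additive $d^3$ term is necessary, or whether the leading factor can be reduced for linear losses. It would also be useful to replace the variance by the path length of the comparator's losses, and to find a cheaper way to keep the samples inside the action set.

# Appendix

We repeatedly use one consequence of choosing $C_0$ large: any fixed polynomial in $d$, $T$, $1/\delta$ and $L$ is at most $e^{L/40}$.

## A Regret Formulation

### A.1 Proof of Proposition 1

The hypothesis gives $\mathbb E_+\sum_tx_t\le B/\Delta=176B^2\le T/4$. At action $x$, the relative entropy between the two observation laws is at most $(2\Delta x)^2/(3/16)\le22\Delta^2x$. By the chain rule, the relative entropy between the two histories is at most $22\Delta B=1/8$.

Pinsker's inequality bounds their total variation distance by $1/4$. Hence $\mathbb E_-\sum_tx_t\le T/2$, and $\mathbb E_-\mathcal R_T(1)\ge\Delta T/2=T/(352B)$. ∎

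## B Step Losses

### B.1 Proof of Lemma 1

Since $m_t$ maps $\mathbb B_1$ into $[0,1]$, we have $\|c_j\|\le1$. Regularity of the state then gives
$$\|\mu_j-\nu_j\|_{A_j}\le\sqrt2\,\eta\le\tfrac12,\qquad \|X_j\|\le2\rho+1+\sqrt2\,\|Z_j\|.\tag{4}$$
For a standard Gaussian $Z$,
$$\mathbb E\big[\|Z\|^2\mathbf 1\{\|Z\|^2>dL\}\big]\le e^{-dL/4}\,\mathbb E\big[\|Z\|^2e^{\|Z\|^2/4}\big]=2d\,2^{d/2}e^{-dL/4}\le e^{-L/5}.\tag{5}$$

**Case 1: virtual steps.** The gauge $\pi$ is convex and $1$-Lipschitz because $\mathbb B_1\subseteq\mathcal K$. The same holds for $b$. By (4), $b(X_j)\le1$ when $\|Z_j\|^2\le dL$, and $b(X_j)\le\|Z_j\|$ otherwise. Thus $0\le Y_j\le1$, and (5) gives $\zeta_j\le e^{-L/10}$. Virtual steps contribute at most $Ne^{-L/10}\le\frac12$ to $\sum_j\zeta_j$.

**Case 2: real steps.** We have $\mathcal K_1+\mathbb B_\varepsilon\subseteq\mathcal K$. A convex function from $\mathcal K$ to $[-1,1]$ is therefore $2/\varepsilon=8T$-Lipschitz on $\mathcal K_1$. It follows that $\tilde r_t$ and $\tilde\sigma_t$ are convex and $8T$-Lipschitz, and agree with $r_t$ and $\sigma_t$ on $\mathcal K_1$. Also $\tilde\sigma_t\ge0$.

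Since $\kappa\le\frac14$ and $|\psi'|\le2$, the map $a\mapsto a+\kappa\psi(a)$ is convex and increasing. The function $\psi$ is convex and increasing on $[0,\infty)$. So $f_j$ is convex, with Lipschitz constant at most $8T(1+4\kappa)\le16T$.

In an accepted step $|\hat r_t|\le2$, and hence
$$\tfrac12|\hat r_t|\le|Y_j|\le\tfrac32|\hat r_t|\le3 .\tag{6}$$
Acceptance is determined by $Z_j$. When it occurs, Assumption 2.2 gives $\mathbb E_j[Y_j\mid Z_j]=r_t(X_j)+\kappa v_t(X_j)=f_j(X_j)$.

The density of $\mathcal N(\mu_j,A_j^{-1})$ with respect to $\mathcal N(\nu_j,A_j^{-1})$ has second moment $\exp(\|\mu_j-\nu_j\|_{A_j}^2)\le e^{1/4}$. By Cauchy–Schwarz and (5), the probability of non-acceptance is at most $(e^{1/4}q)^{1/2}+e^{-L/5}\le2\sqrt q$.

Finally, $|f_j(0)|\le2$, so (4) gives $(\mathbb E_jf_j(X_j)^4)^{1/4}=O(T\rho)$. Another use of Cauchy–Schwarz yields $\zeta_j=O(T\rho\,q^{1/8})\le1/(2T)$. There are at most $T$ real steps. ∎

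### B.2 One-Step Estimates

We have $|Y_j|\le3$, and $Y_j=0$ unless $\|Z_j\|^2\le dL$. Since $\eta\le1/(4dL^4)$, it follows from (3) that
$$A_{j+1}\succeq\tfrac12A_j,\qquad \|g_j\|_{A_{j+1}^{-1}}^2\le2dL\,Y_j^2,\qquad \|\nu_{j+1}-\mu_j\|_{A_{j+1}}\le\tfrac12 .\tag{7}$$

Let $h(z)=f_j(\mu_j+A_j^{-1/2}z)$. Lemma 1 gives $(\mathbb E\,h(Z)^2)^{1/2}\le3+\zeta_j\le4$. Gaussian integration by parts gives
$$G:=\mathbb E[h(Z)Z]=\mathbb E\nabla h(Z),\qquad M:=\mathbb E[h(Z)(ZZ^\top-I)]=\mathbb E[\nabla h(Z)Z^\top].\tag{8}$$
By definition, $\bar g_j=A_j^{1/2}G$ and $\bar H_j=A_j^{1/2}MA_j^{1/2}$.

The matrix $M$ is the Hessian at $0$ of the convex function $z\mapsto\mathbb E\,h(z+Z)$, so $M\succeq0$. Cauchy–Schwarz gives $\|G\|\le4$ and $\|M\|\le4\sqrt2\le6$. By (8), we also have $\bar H_j=\mathbb E_j[\nabla f_j(X_j)Z_j^\top]A_j^{1/2}$. Therefore
$$0\preceq\bar H_j\preceq6A_j,\qquad \|\bar H_j\|\le16T\|A_j\|^{1/2}.\tag{9}$$

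## C Good Event

### C.1 Proof of Lemma 2

We use two standard inequalities. Ville's inequality says that a nonnegative supermartingale started at $1$ ever exceeds $e^\gamma$ with probability at most $e^{-\gamma}$. Freedman's inequality [3] concerns martingale differences $\chi_j$ with $|\chi_j|\le B$. For fixed $v,\gamma>0$, with probability at least $1-2e^{-\gamma}$,
$$\Big|\sum_{j\le s}\chi_j\Big|\le\sqrt{2v\gamma}+B\gamma\qquad\text{for every }s\text{ with }\sum_{j\le s}\mathbb E_j\chi_j^2\le v .$$

Fix an epoch and condition on its start. All increments are set to zero after it stops.

**The event $\mathcal E_1$.** Since $e^{-a}\le1-a/2$ on $[0,1]$, the process $\exp\sum_{j\le s}(\beta_j^2/18-Y_j^2/9)$ is a supermartingale. Except with probability $e^{-2L}$, we thus have $\sum_{j\le s}\beta_j^2\le2\sum_{j\le s}Y_j^2+36L$ for all $s$. Test (T2) ensures
$$\eta^2\sum_{j\le s}Y_j^2\le dL^2+1,\tag{10}$$
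and $\mathcal E_1$ follows.

**The event $\mathcal E_4$.** The variable $\eta\langle c_j,X_j-\mu_j\rangle$ is conditionally Gaussian, with mean zero and variance $\eta^2\|c_j\|_{A_j^{-1}}^2$. Ville's inequality for its exponential martingale gives $\mathcal E_4$, except with probability $e^{-2L}$.

**The event $\mathcal E_2$.** Fix $x$ and put $z_j=A_j^{1/2}(x-\mu_j)$. The vectors $c_j$ cancel in $P_s-\bar P_s$. The remaining contributions of step $j$ to $P_s(x)$ and $S_s(x)$ are
$$\eta Y_j\langle Z_j,z_j\rangle\qquad\text{and}\qquad\eta\lambda Y_j\big(\langle Z_j,z_j\rangle^2-\|z_j\|^2\big).\tag{11}$$
Their population versions are $\eta\langle G,z_j\rangle$ and $\eta\lambda z_j^\top Mz_j$, with $G,M$ as in (8). As functions of $z_j\in\mathbb B_{11\rho}$, all four expressions are $1$-Lipschitz and vanish at $0$.

Let $\Gamma_j$ be either expression in (11), multiplied by the predictable indicator $\mathbf 1\{\|z_j\|\le11\rho\}$. Then $|\Gamma_j|\le11\rho$. For a unit vector $a$ and $i\in\{1,2\}$, splitting on the event $\langle Z_j,a\rangle^2\le10L$ gives
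$$\mathbb E_j\big[Y_j^2\langle Z_j,a\rangle^{2i}\big]\le(10L)^i\beta_j^2+e^{-L}.$$
Since $\lambda\rho=1/L$, it follows that $\mathbb E_j\Gamma_j^2=O\big(\eta^2\rho^2(L\beta_j^2+e^{-L})\big)$. On $\mathcal E_1$ these second moments sum to $O(\rho^2dL^3)$. Freedman's inequality with $\gamma=4dL$ gives
$$\Big|\sum_{j\le s}(\Gamma_j-\mathbb E_j\Gamma_j)\Big|=O(\rho dL^2)=O(\rho^2/L).$$
When $\|z_j\|\le11\rho$, Cauchy–Schwarz shows that $\mathbb E_j\Gamma_j$ differs from the population version by $O(\rho\zeta_j)$. By Lemma 1, these differences sum to $O(\rho)$.

Take a union bound over an $e^{-L}$-net of $\mathbb B_{11\rho}$ with at most $(33\rho e^L)^d\le e^{2dL}$ points. The failure probability, on $\mathcal E_1$, is at most $4e^{-2L}$.

Now let $x\in\mathcal C_s$. Since $A_1=I$ and $\|\mu_1\|\le1$, we have $x\in\mathbb B_{11\rho}$. Its nearest net point $x'$ satisfies $\|x-x'\|_{A_j}\le e^{-L/2}$ for all $j\le s$, by regularity. So all the indicators for $x'$ equal one. Moving from $x'$ to $x$ changes the sums by at most $4Ne^{-L/2}\le1$ in total. This proves $\mathcal E_2$ for a suitable absolute constant $C_1\geq1$.

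**The event $\mathcal E_3$.** The differences $Y_j-\mathbb E_jY_j$ are bounded by $6$ and have conditional variance at most $\beta_j^2$. The differences $\xi_t\mathbf 1\{\text{step }j\text{ is real and accepted}\}$ are bounded by $1$. By (6), their conditional variance is at most $4\beta_j^2$.

On $\mathcal E_1$, Freedman's inequality with $\gamma=2L$ bounds $\eta$ times each sum by $O(\sqrt{dL^3})$, except with probability $4e^{-2L}$. In addition, $\sum_j|\mathbb E_jY_j-\bar f_j|\le\sum_j\zeta_j\le1$. This gives $\mathcal E_3$.

The failure probabilities in one epoch sum to at most $10e^{-2L}\le e^{-L}$. By Lemma 1, $\mathcal E_0$ fails with probability at most $2T\sqrt q$. The total is at most $k_{\max}e^{-L}+2T\sqrt q\le\delta/2$. ∎

### C.2 Proof of Lemma 3

Since $\bar H_j\succeq0$, the function $\bar S_s$ is nondecreasing in $s$ and satisfies $\bar S_s(x)\ge\|x\|^2$. It is the squared Euclidean norm of an affine function of $x$, and its quadratic part is $\bar A_{s+1}$. The triangle inequality therefore gives
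$$\Big|\sqrt{\bar S_s(x)}-\sqrt{\bar S_s(x')}\Big|\le\|x-x'\|_{\bar A_{s+1}}\le\sqrt{\bar S_s(x)}+\sqrt{\bar S_s(x')}.\tag{12}$$

We prove the three numbered claims by induction. They hold for $s=0$, where $S_0=\bar S_0=\|\cdot\|^2$ and $\mathcal C_0=\mathbb R^d$. Assume them for all indices below $s$.

Let $j\le s$. Step $j$ was performed, so $S_{j-1}(\nu_j)<\rho^2$. By induction $\nu_j\in\mathcal C_{j-1}$, and $\mathcal E_2$ gives $\bar S_{j-1}(\nu_j)\le1.01\rho^2$. By (4) and claim 2, $\|\mu_j-\nu_j\|_{\bar A_j}\le1$. Thus (12) yields
$$\sqrt{\bar S_j(\mu_j)}=\sqrt{\bar S_{j-1}(\mu_j)}\le\tfrac32\rho .\tag{13}$$

For $x\in\mathcal B_s$ and $j\le s$, we obtain
$$\|x-\mu_j\|_{A_j}\le\sqrt2\Big(\sqrt{\bar S_{j-1}(x)}+\sqrt{\bar S_{j-1}(\mu_j)}\Big)\le\sqrt2\,(5\rho+\tfrac32\rho)\le10\rho .$$
This is claim 1.

Next let $\|z\|_{\bar A_{s+1}}=\rho$. By (12) and (13), the points $\mu_s$ and $\mu_s\pm z$ lie in $\mathcal B_s$. With $F=S_s-\bar S_s$, the event $\mathcal E_2$ gives
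$$\big|z^\top(A_{s+1}-\bar A_{s+1})z\big|=\tfrac12\big|F(\mu_s+z)+F(\mu_s-z)-2F(\mu_s)\big|\le2\omega\le\tfrac12\rho^2 .$$
This is claim 2. Together with (7), it gives $\|\nu_{s+1}-\mu_s\|_{\bar A_{s+1}}\le1$. Claim 3 now follows from (12) and (13).

Finally, (9) and claim 2 imply $\|\bar A_{j+1}\|^{1/2}\le\|\bar A_j\|^{1/2}+16T$. Hence $\|\bar A_{s+1}\|\le(1+16TN)^2\le e^L/2$. Since $\bar A_{s+1}\succeq I$ and $\|\nu_{s+1}\|^2\le\bar S_s(\nu_{s+1})\le4\rho^2$, the new state is regular. ∎

## D Regret Analysis

### D.1 Proof of Lemma 4

Use $h$, $G$ and $M$ from (8), and write $Z=Z_j$. Put
$$z=A_j^{1/2}(u-\mu_j),\qquad a=2\lambda A_j^{1/2}(x-\mu_j),\qquad w(Z)=1+\langle a,Z\rangle .$$
Then $\|a\|\le20/L$ and $\mathsf T_j(u)=h(Z)+\langle\nabla h(Z),z-Z\rangle$.

For a Lipschitz function $\varphi$, define the linear functional
$$\Lambda(\varphi)=\mathbb E\big\langle\nabla h(Z),\,\varphi(Z)Z-\nabla\varphi(Z)\big\rangle .$$
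It is nonnegative whenever $\varphi\ge0$. Indeed, for a mollification of $h$, integration by parts turns it into $\mathbb E[\varphi(Z)\operatorname{tr}\nabla^2h(Z)]\ge0$. The gradients of the mollifications are uniformly bounded and converge almost everywhere to $\nabla h$, so dominated convergence applies. By (8), $\Lambda(1)=\operatorname{tr}M$.

Also by (8), $\mathbb E[wh]=\bar f_j+\mathbb E\langle\nabla h,\nabla w\rangle$ and $\mathbb E[w\nabla h]=G+Ma$. Hence
$$\mathbb E\big[w\,\mathsf T_j(u)\big]=\bar f_j+\langle G+Ma,z\rangle-\Lambda(w).$$
Since $w\le2+(w-2)_+$, we have $\Lambda(w)\le2\operatorname{tr}M+\Lambda((w-2)_+)$.

Let $\tilde w$ be $w$ clipped to $[0,2]$. By symmetry $\mathbb E\tilde w=1$, so $U_j(u)\ge\mathbb E[\tilde w\,\mathsf T_j(u)]$. Combining these facts,
$$U_j(u)\ge\bar f_j+\langle G+Ma,z\rangle-2\operatorname{tr}M-\Lambda\big((w-2)_+\big)-\mathbb E\big[(w-\tilde w)\mathsf T_j(u)\big].$$

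The integrands of the last two terms vanish almost surely outside the event $|\langle a,Z\rangle|>1$, which has probability at most $2e^{-L^2/800}$. They are bounded in absolute value by $e^{L}(1+\|Z\|)^2$. This follows from (4), the Lipschitz bound on $f_j$, and $\mathbb Eh(Z)^2\le16$. By Cauchy–Schwarz, the two terms together are at most $e^{O(L)-L^2/1600}\le e^{-L}$ in absolute value.

It remains to substitute
$$\langle G+Ma,z\rangle=\big\langle\bar g_j+2\lambda\bar H_j(x-\mu_j),\,u-\mu_j\big\rangle,\qquad \operatorname{tr}M=\operatorname{tr}(A_j^{-1}\bar H_j).\qquad ∎$$

The lemma is a deterministic statement about Gaussian integrals. It can therefore be applied to points $x$ and $u$ chosen in hindsight.

### D.2 Proof of Lemma 5

**Step 1: an identity.** Expanding the squares in (2) and (3) gives, for every $x$,
$$\|x-\mu_j\|_{A_j}^2=\|x-\nu_j\|_{A_j}^2+2\eta\langle c_j,x-\mu_j\rangle-\eta^2\|c_j\|^2_{A_j^{-1}},$$
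$$\|x-\nu_{j+1}\|_{A_{j+1}}^2=\|x-\mu_j\|_{A_j}^2+\eta\lambda(x-\mu_j)^\top H_j(x-\mu_j)+2\eta\langle g_j,x-\mu_j\rangle+\eta^2\|g_j\|_{A_{j+1}^{-1}}^2 .$$
Let $J=S_s+P_s$ and $W=\eta^2\sum_{j\le s}\|g_j\|^2_{A_{j+1}^{-1}}$. Summing over $j$ and adding $S_s(x)$ to both sides,
$$2J(x)+W-Q_s=S_s(x)+\|x-\nu_{s+1}\|_{A_{s+1}}^2 .\tag{14}$$
By (7) and (10), $W=O(d^2L^3)=O(\rho^2/L)$.

**Step 2: the population minimizer.** Let $x_0$ minimize the strictly convex quadratic $\bar J=\bar S_s+\bar P_s$ over $\mathbb R^d$. On $\mathcal B_s$, Lemma 3 and $\mathcal E_2$ give $|J-\bar J|\le\omega$ and $|S_s-\bar S_s|\le\omega$.

The right side of (14) is at most $4\rho^2+\omega$ at the point $\nu_{s+1}\in\mathcal B_s$. It is at least $25\rho^2-\omega$ on the boundary of $\mathcal B_s$. So $\bar J$ is larger on the whole boundary than at $\nu_{s+1}$, and convexity forces $x_0\in\mathcal B_s\subseteq\mathcal C_s$.

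Now evaluate (14) at $x_0$. Using Lemma 3, (12), and the inequality $(a+a')^2\le3(a^2+a'^2/2)$, we get
$$2\bar J(x_0)+W-Q_s\ge\bar S_s(x_0)+\tfrac12\|x_0-\nu_{s+1}\|^2_{\bar A_{s+1}}-3\omega\ge\tfrac13\bar S_s(\nu_{s+1})-3\omega .$$
The value $\bar S_s(\nu_{s+1})$ is nonnegative, and it is at least $\rho^2-\omega$ if (T1) fires. Therefore
$$-\bar J(x_0)\le-\tfrac12Q_s+O(\rho^2/L)-\tfrac16\rho^2\,\mathbf 1\{\text{(T1) fires at }s\}.\tag{15}$$

**Step 3: summing the tangent bounds.** Write $u-\mu_j=(x_0-\mu_j)+(u-x_0)$ and use $\nabla\bar J(x_0)=0$. This gives
$$\eta\sum_{j\le s}\big\langle c_j+\bar g_j+2\lambda\bar H_j(x_0-\mu_j),\,u-\mu_j\big\rangle=\bar P_s(x_0)+2\bar S_s(x_0)-2\langle x_0,u\rangle\ge\bar J(x_0)-\|u\|^2 ,$$
where the inequality uses $\bar S_s(x_0)\ge\|x_0\|^2$. Since $x_0\in\mathcal C_s$, Lemma 4 applies with $x=x_0$ in every step $j\le s$. We obtain
$$\eta\sum_{j\le s}\big(\bar f_j+\langle c_j,\mu_j-u\rangle-U_j(u)\big)\le-\bar J(x_0)+4d^2+2\eta\sum_{j\le s}\operatorname{tr}(A_j^{-1}\bar H_j)+1 .\tag{16}$$

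**Step 4: the trace term.** By (9) and Lemma 3, $0\preceq\eta\lambda\bar H_j\preceq\bar A_j$ and $A_j^{-1}\preceq2\bar A_j^{-1}$. Since $a\le2\log(1+a)$ on $[0,1]$,
$$2\eta\sum_{j\le s}\operatorname{tr}(A_j^{-1}\bar H_j)\le\frac8\lambda\sum_{j\le s}\log\frac{\det\bar A_{j+1}}{\det\bar A_j}\le\frac{8dL}\lambda=\frac{8\rho^2}L .$$

Insert this bound and (15) into (16). By $\mathcal E_3$, replacing $\bar f_j$ by $Y_j$ costs at most $\omega$. By $\mathcal E_4$, replacing $\mu_j$ by $X_j$ costs at most $\frac12Q_s+2L$. The two terms involving $Q_s$ cancel. ∎

### D.3 Proof of Lemma 6

In a virtual step, $U_j(u)\le b(u)=0$.

In a real step, put $a_1=\tilde r_t(X_j)$ and $a_2=\tilde\sigma_t(X_j)$. Both functions are almost surely differentiable at $X_j$. The coefficients $1+\kappa\psi'(a_1)$ and $\kappa\psi'(a_2)$ are nonnegative. The chain rule and convexity therefore give
$$\langle\nabla f_j(X_j),u-X_j\rangle\le\big(1+\kappa\ps'(a_1)\big)\big(r_t(u)-a_1\big)+\kappa\psi'(a_2)\big(\sigma_t(u)-a_2\big).$$
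Add $f_j(X_j)$ and use $\psi(a)\le a\psi'(a)$. With $\Psi^2=\psi'(a_1)^2+\psi'(a_2)^2$ and $\Psi\ge0$, this yields
$$\mathsf T_j(u)\le r_t(u)+\kappa\psi'(a_1)r_t(u)+\kappa\psi'(a_2)\sigma_t(u)\le r_t(u)+\kappa\Psi\sqrt{v_t(u)} .$$

If the step is accepted, (6) gives
$$\Psi^2=4v_t(X_j)=4\,\mathbb E_j[\hat r_t^2\mid Z_j]\le16\,\mathbb E_j[Y_j^2\mid Z_j].$$
Otherwise $\Psi^2\le8$. By Lemma 1, $\mathbb E_j\Psi\le4\beta_j+4q^{1/4}$.

The weights in the definition of $U_j$ have mean one and are at most two. Hence
$$U_j(u)\le r_t(u)+8\kappa\big(\beta_j+q^{1/4}\big)\sqrt{v_t(u)} .$$
The term involving $q$ is at most $1/T$, because $v_t(u)\le2$. ∎

### D.4 Proof of Lemma 7

We bound each summand in Lemma 5 from below. For a virtual step, Lemma 6 and $0\le Y_j\le1$ show that the summand is at least
$$Y_j\ge\tfrac12Y_j+\tfrac13\kappa Y_j^2 .$$

A real step is accepted on $\mathcal E_0$. So $Y_j=r_t(x_t)+\xi_t+\kappa\hat r_t^2$ and $\langle c_j,X_j-u\rangle=m_t(x_t)-m_t(u)$. By Lemma 6 and (6), the summand is at least
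$$\ell_t(x_t)-\ell_t(u)+\xi_t+\tfrac13\kappa Y_j^2-8\kappa\beta_j\sqrt{v_t(u)}-1/T .$$

The noise terms sum to at least $-\omega/\eta$, by $\mathcal E_3$. By Cauchy–Schwarz, $\mathcal E_1$ and $\kappa/\eta=dL^4$,
$$8\kappa\sum_{\text{real }j\le s}\beta_j\sqrt{v_t(u)}\le8dL^4\sqrt{3dL^2}\,\sqrt{\sum_{t\in I_s}v_t(u)}\le14d^{3/2}L^5\sqrt{\sum_{t\in I_s}v_t(u)} .$$
If (T2) fires, the penalty terms satisfy
$$\frac\kappa3\sum_{j\le s}Y_j^2\ge\frac{\kappa\,dL^2}{3\eta^2}=\frac{\rho^2}{3\eta}.$$
Combine these bounds with Lemma 5. The remaining errors total $O(\rho^2/(L\eta))$, which is at most $\rho^2/(18\eta)$ for large $C_0$. ∎

### D.5 Proof of Theorem 1

Work on $\mathcal E$. Write $a=14d^{3/2}L^5$, so that $\alpha_d=a\sqrt L$. By (1), $\rho^2/\eta_k=2^{k+1}d^3L^{10}$.

**Step 1: the algorithm never falls back to playing $0$.** All states are regular by Lemma 3.

Suppose a test fires in epoch $k$. Lemma 7 with $u=0$ gives
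$$-T\le a\sqrt{2T}-\tfrac19\,2^{k+1}d^3L^{10}.$$
Hence $2^{k+1}\le T$, and no test fires in epoch $k_{\max}$.

For every $k\le k_{\max}$ we have $\rho^2/\eta_k\le4Td^3L^{10}$. Lemma 7 with $u=0$ then gives $D_s=O(Td^3L^{10})$ at every step. There are at most $T$ real steps, and each has $|Y_j-\bar f_j|\le7$. By $\mathcal E_3$, the sum of $\bar f_j$ over the virtual steps is therefore also $O(Td^3L^{10})$.

Each virtual step has $\mu_j=\nu_j$ and $p_j\ge q/2$, so $\bar f_j\ge q\varepsilon/(8\rho)$. The number of steps in an epoch is thus at most
$$T+O\big(T^2\rho\,d^3L^{10}/q\big)<N,$$
and the algorithm does not abort.

**Step 2: comparators in $\mathcal K_2$.** Suppose round $n$ is played in epoch $k$. Add the bounds of Lemma 7 for the completed epochs and for the current epoch up to round $n$.

A completed epoch $i$ contributes the term $-\rho^2/(9\eta_i)=-\rho^2/(18\eta_{i+1})$. The current epoch contributes at most $\rho^2/(18\eta_k)$. The sum of these terms is nonpositive if $k\ge2$, and at most $d^3L^{10}$ if $k=1$. There are at most $k_{\max}\le L$ square roots, so Cauchy–Schwarz gives
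$$\mathcal R_n(u)\le\alpha_d\sqrt{V_n(u)}+d^3L^{10}\qquad\text{for all }u\in\mathcal K_2 .\tag{17}$$

**Step 3: all comparators.** Let $u\in\mathcal K$ and $u'=(1-2\varepsilon)u\in\mathcal K_2$. By convexity,
$$\Delta_t:=\ell_t(u)+2\varepsilon-\ell_t(u')\in[0,2],\qquad 0\le\sigma_t(u')\le\sigma_t(u)+2\varepsilon .$$
Also $|m_t(u)-m_t(u')|\le2\varepsilon$, so $|r_t(u')|\le|r_t(u)|+\Delta_t+4\varepsilon$.

Put $\Delta=\sum_{t\le n}\Delta_t$. The triangle inequality and $\Delta_t^2\le2\Delta_t$ give
$$\sqrt{V_n(u')}\le\sqrt{V_n(u)}+\sqrt{2\Delta}+6\varepsilon\sqrt T .$$
Moreover, $\mathcal R_n(u)=\mathcal R_n(u')-\Delta+2\varepsilon n$. Apply (17) to $u'$ and use $\alpha_d\sqrt{2\Delta}-\Delta\le\alpha_d^2/2$. We conclude that
$$\mathcal R_n(u)\le\alpha_d\sqrt{V_n(u)}+\tfrac12\alpha_d^2+2\alpha_d+1+d^3L^{10}\le\alpha_d\sqrt{V_n(u)}+\alpha_d^2 .$$

By Lemma 2, this holds with probability at least $1-\delta/2$. If line 2 of Algorithm 1 is implemented by sampling, the probability is at least $1-\delta$. ∎
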